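\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}({#1}\,\|\,{#2})}

\title{Completing One Square:\\ A Simple Convergence Proof for\\ Stochastic Forward--Backward Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model can be trained on noisy data by repeatedly denoising the data and refitting the model. Lu, Wu and Yu (2025) showed that this procedure, Stochastic Forward--Backward Deconvolution (SFBD), recovers the clean distribution at a rate governed by the score error of the pretrained model. Their proof compares path measures through time reversal and Girsanov's theorem. The shorter argument that views SFBD as expectation-maximization still calls on both tools to reach the same bound. We give a proof that uses neither. The two steps of SFBD turn out to be the equality case and the inequality case of one identity, obtained from the product rule by completing a square. We recover the full theorem with the same constants, for every data distribution and every locally Lipschitz pretrained score.
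\end{abstract}

\section{Introduction}

Diffusion models can memorize their training examples, which has prompted interest in training them on corrupted copies of the data. For Gaussian corruption, \citet{LuWY2025} proposed SFBD. The method starts from a pretrained model and alternates two steps. \emph{Backward sampling} denoises the corrupted data with the current model, and the \emph{denoiser update} fits a new model to the result.

The main theoretical result on SFBD \citep[Prop~2]{LuWY2025} has two parts. First, the Kullback--Leibler (KL) divergence between the clean and denoised distributions never increases. Second, within $K$ iterations their characteristic functions agree at any given frequency up to $O(\sqrt{M_0/K})$, where $M_0$ is the score error of the pretrained model. Both parts concern distributions on $\Rb^d$, but the proof takes place on the space of paths.

In this paper, we derive the result from one calculation on $\Rb^d$. We take a positive solution $v$ of the sampler's Kolmogorov equation and follow the mean of $\log v$ as noise is added to the data. This mean can fall by at most the score error. Taking $v$ to be a likelihood ratio gives the estimate for the denoiser update. Taking $v$ to be the conditional expectation of a test function gives the estimate for backward sampling. The two estimates then telescope.

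\section{Related Work}

The proof of \citet{LuWY2025} evaluates two path-space divergences in both directions of time, which takes four applications of a formula based on disintegration and Girsanov's theorem. It reverses the noising process \citep{Anderson1982}, and it also reverses the learned sampler to obtain a forward drift. We keep the closing steps of that proof, a telescoping sum followed by Pinsker's inequality, and replace everything before them.

The shortest alternative we know treats SFBD as the iteration of \citet{Richardson1972} and \citet{Lucy1974}, an instance of expectation-maximization (EM). Its descent inequality is classical \citep{CsiszarT1984}, and \citet{AubinKL2022} obtain a $1/K$ rate through mirror descent. Versions for diffusion and bridge models appear in \citet{LuLY2025}, \citet{LuYL2025} and \citet{Hosseintabar2025}. The descent inequality is only one of three ingredients needed here, however. A time-reversal theorem is used to identify the sampler with the Bayes posterior. Also, the EM rate involves an initial KL divergence, which must still be bounded by $M_0$. That bound is due to \citet{SongDME2021} and uses time reversal and Girsanov's theorem, with a localization argument when Novikov's condition is unavailable \citep{ChenCLLSZ2023}.

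Our two intermediate estimates are known individually. One is the bound of \citet{SongDME2021} just mentioned. It can also be proved by differentiating the KL divergence along Fokker--Planck equations \citep{BogachevRS2016,DupuisFHDS2026,KhelifaTV2026}, which requires regularity and integrability properties of the sampler's density. The other is one direction of the relative de Bruijn identity \citep{Lyu2009,Verdu2010,KlartagO2024}.

The device of taking a logarithm and completing a square comes from stochastic control \citep{Fleming1978}, and \citet{BernerRU2022} apply it to diffusion models. \citet{MimikosZK2024} bound sampling errors by evolving test functions under the Kolmogorov equation. Our contribution is to obtain both steps of SFBD from a single such identity, in a form that needs no control of derivatives at infinity.

\section{Preliminaries}

This section fixes the notation, describes the iteration and lists the textbook facts we use.

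\subsection{Diffusion Models}

\citet{LuWY2025} use the forward process $\mathrm{d}\xv_t=g(t)\diff\wv_t$, with strictly increasing variance $\sigma_t^2=\int_0^t g^2$, and observe it at time $\zeta$. We take $\sigma_t^2$ itself as the time variable. Then $g=1$ and the observation time is
\[
\tau=\sigma_\zeta^2 .
\]
This does not change the iterates. It does not change $M_0$ either, because $\mathrm{d}\sigma_t^2=g(t)^2\diff t$.

For a distribution $q$ on $\Rb^d$, let $\Phi_q(\uv)=\Eb_q[e^{i\uv\cdot\xv}]$, and let $q_t$ be the density of $q*\mathcal N(\mathbf 0,t\mathbf I)$. For $t>0$ this density is smooth and positive, and $\partial_tq_t=\frac12\Delta q_t$. We write $p=p_{\rm data}$ and $\sv^*=\nabla\log p_t$. If $\xv_t=\xv_0+\wv_t$ with $\xv_0\sim q$, differentiating the Gaussian kernel gives
\begin{equation}\label{eq:tweedie}
\nabla\log q_t(\xv_t)=\frac{\Eb[\xv_0\mid\xv_t]-\xv_t}{t}=-\frac{\Eb[\wv_t\mid\xv_t]}{t}.
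\end{equation}
Thus the optimal denoiser for $q$ induces the score $\nabla\log q_t$. By Jensen's inequality, \eqref{eq:tweedie} also gives $\Eb_{p_t}\|\sv^*\|^2\le d/t$.

A \emph{drift} is a continuous map $\sv:\Rb^d\times(0,\tau]\to\Rb^d$ that is Lipschitz in $\xv$ on compact sets. Every score $\nabla\log q_t$ is a drift, and so is the score estimate of a network with locally Lipschitz activations. The score error of a drift is
\[
\Lc_a(\sv)=\frac12\int_a^\tau\Eb_{p_t}\|\sv-\sv^*\|^2\diff t,
\qquad \Lc(\sv)=\Lc_0(\sv)\in[0,\infty].
\]
Its \emph{sampler} is the backward SDE
\begin{equation}\label{eq:sampler}
\zv_t=\zv_\tau+\int_t^\tau\sv(\zv_r,r)\diff r+\wv_{\tau-t},\qquad \zv_\tau\sim p_\tau,
\end{equation}
where the Brownian motion $\wv$ is independent of $\zv_\tau$. The \emph{output} of $\sv$ is the law of $\zv_0=\lim_{t\downarrow0}\zv_t$. As in the original theorem, speaking of the output presupposes that \eqref{eq:sampler} can be solved down to time $0$.

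\subsection{The SFBD Iteration}

The theorem concerns SFBD with access to the true noisy distribution $p_\tau$ and with optimal denoiser updates. Let $\sv_0$ be the drift obtained by pretraining on a distribution $p^{(0)}$, and put $M_0=\Lc(\sv_0)$. For $k=1,2,\ldots$:
\begin{enumerate}
\item (Backward Sampling) Let $p^{(k)}$ be the output of $\sv_{k-1}$.
\item (Denoiser Update) Let $\sv_k=\nabla\log p^{(k)}_t$.
\end{enumerate}
Pretraining is \emph{optimal} if also $\sv_0=\nabla\log p_t^{(0)}$.

\subsection{Standard Facts}

\begin{fact}[Kolmogorov's backward equation; {\citealp[Ch.~5]{Friedman1975}}]\label{fact:kolm}
Let $\sv$ be smooth with compact support in $\Rb^d\times[a,\tau]$. Let $\varphi$ be smooth and bounded, with bounded derivatives. Let $v_t(\xv)$ be the mean of $\varphi(\zv_a)$ when the sampler is started from $\xv$ at time $t\in[a,\tau]$. Then $v$ is a classical solution of
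\begin{equation}\label{eq:kolm}
\partial_tv=\tfrac12\Delta v+\sv\cdot\nabla v .
\end{equation}
\end{fact}

Here \emph{classical} means that $v$ is continuous on $\Rb^d\times[a,\tau]$ and that $\partial_tv$, $\nabla v$, $\nabla^2v$ are continuous for $t>a$.

\begin{fact}[{\citealp{DupuisE1997,Tsybakov2009}}]\label{fact:kl}
Any two distributions $p,q$ on $\Rb^d$ satisfy the data processing inequality $\KL{p_t}{q_t}\le\KL pq$, Pinsker's inequality $\|p_t-q_t\|_{L^1}^2\le2\KL{p_t}{q_t}$, and the Donsker--Varadhan formula
\begin{equation}\label{eq:dv}
\KL pq=\sup_{f\in C_c^\infty(\Rb^d)}\big\{\Eb_pf-\log\Eb_qe^f\big\}.
\end{equation}
\end{fact}

Formula \eqref{eq:dv} is usually stated for bounded measurable $f$. The supremum is the same, since each such $f$ is the $(p+q)$-a.e.\ limit of a uniformly bounded sequence in $C_c^\infty$.

\section{One Inequality for Both Steps}\label{sec:key}

In this section, we state the inequality on which the proof rests and specialize it to the two steps of SFBD. Complete proofs are in the appendix.

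\begin{lemma}\label{lem:key}
Let $0<a<\tau$ and let $\sv$ be continuous on $\Rb^d\times[a,\tau]$. Let $v>0$ be a classical solution of \eqref{eq:kolm} with $\sup_{a\le t\le\tau}\Eb_{p_t}|\log v_t|<\infty$. Then
\[
\Eb_{p_a}\log v_a-\Eb_{p_\tau}\log v_\tau\le\Lc_a(\sv),
\]
with equality if $\nabla\log v=\sv^*-\sv$.
\end{lemma}

The lemma is the integral of the pointwise identity
\begin{equation}\label{eq:square}
\big(\partial_t-\tfrac12\Delta\big)(p_t\log v)
=\tfrac12\,p_t\Big(\|\nabla\log v+\sv-\sv^*\|^2-\|\sv-\sv^*\|^2\Big).
\end{equation}
The only spatial operator on the left is a Laplacian, which can be moved entirely onto a cutoff function. This is why no growth condition on $\sv$ or $\nabla v$ appears.

\begin{proposition}\label{prop:steps}
Let $q$ be a distribution on $\Rb^d$ and let $\sv$ be a drift.
\begin{enumerate}
\item[(a)] If $\sv=\nabla\log q_t$, then $\Lc(\sv)+\KL{p_\tau}{q_\tau}\le\KL pq$.
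\item[(b)] If $q$ is the output of $\sv$, then $\KL pq\le\Lc(\sv)$.
\end{enumerate}
\end{proposition}

Part (a) comes from the equality case of Lemma~\ref{lem:key}, with $v_t=p_t/q_t$. Part (b) comes from the inequality case, with $v_a=e^f$ for a test function $f$.

\section{Convergence of Stochastic Forward--Backward Deconvolution}

Alternating the two parts of Proposition~\ref{prop:steps} gives the convergence theorem.

\begin{theorem}\label{thm:main}
Let $p_{\rm data}$ be any distribution on $\Rb^d$ and let $\sv_0$ be any drift. The SFBD iterates satisfy
\begin{equation}\label{eq:monotone}
\KL{p_{\rm data}}{p^{(k+1)}}\le\KL{p_{\rm data}}{p^{(k)}}
\end{equation}
for all $k\ge1$, and for all $k\ge0$ if pretraining is optimal. Whether or not it is optimal, for every $K\ge1$ and $\uv\in\Rb^d$,
\begin{equation}\label{eq:rate}
\min_{1\le k\le K}\big|\Phi_{p_{\rm data}}(\uv)-\Phi_{p^{(k)}}(\uv)\big|
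\le\exp\Big(\frac{\sigma_\zeta^2}{2}\|\uv\|^2\Big)\sqrt{\frac{2M_0}{K}} .
\end{equation}
\end{theorem}

When every denoiser is optimal, including the pretrained one, this is Proposition~2 of \citet{LuWY2025}.

\paragraph{The assumptions.}
The original statement leaves its regularity assumptions unspecified. We use only that $\sv_0$ is a drift and that the iterates are defined. The data need not have a density or any finite moment, and nothing is assumed about the densities of the samplers.

\paragraph{The role of an inexact initial score.}
Allowing a general $\sv_0$ is useful in its own right. If the pretrained denoiser is exactly optimal for a finite clean set, its sampler can only return points of that set. The case of practical interest is a network that generalizes, whose drift need not be the score of any distribution. Part (b) of Proposition~\ref{prop:steps} treats this first round in the same way as all later rounds, whereas the EM argument needs a separate theorem for it.

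\paragraph{What the proof avoids.}
We never show that the sampler reverses the noising process or that it draws from a posterior. No change of measure on paths, disintegration or chain rule for the KL divergence is used. The only input from stochastic analysis is Fact~\ref{fact:kolm}, for smooth compactly supported drifts.

\section{Conclusion}

We proved the convergence theorem for SFBD from identity \eqref{eq:square}. Its first square vanishes for the denoiser update and is discarded for backward sampling. This one calculation takes the place of the time-reversal theorem, the EM descent inequality and the Girsanov bound, and it makes the hypotheses of the theorem explicit.

\section*{Impact Statement}

This work simplifies the analysis of an existing algorithm in the infinite-sample setting. It provides no finite-sample or privacy guarantee.

\appendix

\section{Proofs Related to the Two Steps}

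Fix a smooth, compactly supported, radially nonincreasing function $\chi:\Rb^d\to[0,1]$ that equals $1$ on the unit ball. Put $\chi_n(\xv)=\chi(\xv/n)$, so that $\chi_n\uparrow1$ and $\sup|\Delta\chi_n|=O(n^{-2})$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $\psi=\log v$ and $\ev=\sv-\sv^*$. Dividing \eqref{eq:kolm} by $v$ gives $(\partial_t-\frac12\Delta)\psi=\frac12\|\nabla\psi\|^2+\sv\cdot\nabla\psi$. Since $(\partial_t-\frac12\Delta)p_t=0$ and $\nabla p_t=p_t\sv^*$, the product rule yields
\[
\big(\partial_t-\tfrac12\Delta\big)(p_t\psi)
=p_t\big(\partial_t-\tfrac12\Delta\big)\psi-\nabla p_t\cdot\nabla\psi
=\tfrac12\,p_t\big(\|\nabla\psi+\ev\|^2-\|\ev\|^2\big),
\]
which is \eqref{eq:square}. Drop the first square, multiply by $\chi_n$, integrate, and move $\Delta$ onto $\chi_n$:
\[
\Eb_{p_a}[\chi_n\psi_a]-\Eb_{p_\tau}[\chi_n\psi_\tau]
+\frac12\int_a^\tau\Eb_{p_t}[\psi_t\,\Delta\chi_n]\diff t
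\le\frac12\int_a^\tau\Eb_{p_t}\big[\chi_n\|\ev\|^2\big]\diff t .
\]
Equality holds if $\nabla\psi=-\ev$. Now let $n\to\infty$. Since $\sup_t\Eb_{p_t}|\psi_t|<\infty$, the first two terms converge by dominated convergence and the third is $O(n^{-2})$. The right side increases to $\Lc_a(\sv)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steps}(a)]
We may assume $\KL pq<\infty$. Let $v_t=p_t/q_t$, so that $\nabla\log v=\sv^*-\sv$. This function solves \eqref{eq:kolm}, because
\[
0=\big(\partial_t-\tfrac12\Delta\big)(q_tv)=q_t\big(\partial_tv-\tfrac12\Delta v-\sv\cdot\nabla v\big).
\]
From $|\log v|\le\log v+2/v$ and data processing, we have $\Eb_{p_t}|\log v_t|\le\KL pq+2$. The equality case of Lemma~\ref{lem:key} therefore gives
\[
\Lc_a(\sv)+\KL{p_\tau}{q_\tau}=\KL{p_a}{q_a}\le\KL pq .
\]
Let $a\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steps}(b)]
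We may assume $\Lc(\sv)<\infty$. It suffices to show that, for $f\in C_c^\infty(\Rb^d)$ and $0<a<\tau$,
\begin{equation}\label{eq:test}
\Eb_{p_a}f\le\Lc_a(\sv)+\log\Eb\,e^{f(\zv_a)} .
\end{equation}
Indeed, letting $a\downarrow0$ gives $\Eb_pf-\log\Eb_qe^f\le\Lc(\sv)$ by bounded convergence, and \eqref{eq:dv} then gives the claim.

Suppose first that $\sv$ is smooth with compact support in $\Rb^d\times[a,\tau]$. Take $v$ from Fact~\ref{fact:kolm} with $\varphi=e^f$. Then $\log v_a=f$, $|\log v|\le\sup|f|$ and $\Eb_{p_\tau}v_\tau=\Eb\,e^{f(\zv_a)}$. By Lemma~\ref{lem:key} and Jensen's inequality,
\[
\Eb_{p_a}f\le\Lc_a(\sv)+\Eb_{p_\tau}\log v_\tau\le\Lc_a(\sv)+\log\Eb_{p_\tau}v_\tau,
\]
which is \eqref{eq:test}.

For a general drift, mollify $\chi_n\sv$ to get a smooth, compactly supported $\sv^n$ with $\|\sv^n-\chi_n\sv\|\le1/n$ on $\Rb^d\times[a,\tau]$. Let $\zv^n$ solve \eqref{eq:sampler} on $[a,\tau]$ with drift $\sv^n$ and the same $\zv_\tau$ and $\wv$. Inequality \eqref{eq:test} holds for each $\sv^n$, and both terms on its right side converge:
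\begin{itemize}
\item On $\Rb^d\times[a,\tau]$, both $\sv^*$ and $\sv-\sv^*$ are square integrable against $p_t\diff\xv\diff t$, and $\|\sv^n\|\le\|\sv\|+1$. Dominated convergence gives $\Lc_a(\sv^n)\to\Lc_a(\sv)$.
\item Fix a path $(\zv_t)_{a\le t\le\tau}$ and a closed ball $B$ containing its unit neighbourhood. On $B\times[a,\tau]$, the drift $\sv$ has a Lipschitz constant $\Lambda$ in $\xv$, and $\|\sv^n-\sv\|\le1/n$ for large $n$. Gr\"onwall's inequality gives $\|\zv^n_t-\zv_t\|\le\tau e^{\Lambda\tau}/n$ as long as $\zv^n$ stays in $B$. Once this bound is below $1$, it therefore holds on all of $[a,\tau]$. Hence $\zv_a^n\to\zv_a$ almost surely, and $\Eb\,e^{f(\zv^n_a)}\to\Eb\,e^{f(\zv_a)}$.\qedhere
\end{itemize}
\end{proof}

\section{Proofs Related to the Convergence of SFBD}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $H_k=\KL p{p^{(k)}}$ and $\delta_k=\KL{p_\tau}{p^{(k)}_\tau}$. Whenever $\sv_k=\nabla\log p^{(k)}_t$, parts (b) and (a) of Proposition~\ref{prop:steps} give, in turn,
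\[
H_{k+1}+\delta_k\le\Lc(\sv_k)+\delta_k\le H_k .
\]
This proves \eqref{eq:monotone}. For \eqref{eq:rate}, we may assume $M_0<\infty$. Part (b) applied to $\sv_0$ gives $H_1\le M_0$, so summing the last display yields $\sum_{k=1}^K\delta_k\le M_0$.

Adding $\mathcal N(\mathbf 0,\tau\mathbf I)$ noise multiplies a characteristic function by $e^{-\tau\|\uv\|^2/2}$. By Pinsker's inequality,
\[
e^{-\tau\|\uv\|^2/2}\,\big|\Phi_p(\uv)-\Phi_{p^{(k)}}(\uv)\big|
=\Big|\int e^{i\uv\cdot\xv}\big(p_\tau-p^{(k)}_\tau\big)\diff\xv\Big|
\le\big\|p_\tau-p^{(k)}_\tau\big\|_{L^1}\le\sqrt{2\delta_k}.
\]
Choosing $k\in\{1,\ldots,K\}$ with $\delta_k\le M_0/K$ and recalling that $\tau=\sigma_\zeta^2$ gives \eqref{eq:rate}.
\end{proof}

\end{document}
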